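# Asymptotic normality of ABC posteriors conditional on maximum pseudo-likelihood estimates and supplementary statistics in finite-range Gibbs fields, without mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bernstein–von Mises theorem is proved for approximate Bayesian computation (ABC) in lattice Gibbs fields with bounded finite-range interactions, at almost every parameter and in every ergodic phase. The summaries are a maximum pseudo-likelihood estimate (MPLE) and any non-redundant averages of bounded local functions. No mixing is assumed, and these averages need not satisfy a central limit theorem. Simulations are conditional on the observed boundary. With $n$ sites, the tolerance satisfies $n^{-1}\ll\epsilon\ll n^{-1/2}$, and the lower bound is dropped in smooth models. For the MPLE alone, arbitrary boundary conditions are allowed at any parameter, critical or not, where all stationary phases have the same sandwich matrices.

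*Keywords:* Approximate Bayesian computation, Bernstein–von Mises theorem, Gibbs field, Pseudo-likelihood.

*2020 MSC:* 62F12, 62F15, 62M40

## 1. Introduction

Approximate Bayesian computation (ABC) replaces the evaluation of a likelihood by a comparison of observed and simulated summary statistics. Gibbs fields, whose normalizing constants are intractable, are a standard application (Grelaud et al., 2009), and the maximum pseudo-likelihood estimate (MPLE) of Besag (1975) is a natural summary for them. ABC then approximates a posterior conditional on partial information (Doksum and Lo, 1990).

Soubeyrand and Haon-Lasportes (2015) obtained a Bernstein–von Mises (BvM) theorem for this posterior by assuming that the density of the MPLE is asymptotically equivalent to a normal density. They observed that such assumptions cannot be checked in the models for which ABC is needed. They conjectured that, in some of these models, the posterior is nevertheless asymptotically normal, centered at the MPLE and valid in the frequentist sense. They also conjectured that supplementary statistics can be handled if they are asymptotically normal jointly with the MPLE.

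Other general results meet the same obstacle. Clarke and Ghosh (1995) treat means of independent observations. Frazier et al. (2018) assume both a central limit theorem (CLT) and a local limit theorem for the summaries, and Li and Fearnhead (2018) assume an approximation of their density. Lawless et al. (2023) allow heterogeneous rates, again under assumptions on the limiting behavior of the summaries. For Gibbs fields, such properties are usually derived from weak dependence, and a root-$n$ CLT can fail on a whole interval of parameters (Section 6). Limit theorems without mixing are known for the MPLE (Jensen and Künsch, 1994; Comets and Janžura, 1998; Deb, 2025). However, they give weak convergence only, and they do not cover general supplementary statistics.

Here, we remove all assumptions on the limit law of the summaries, for exponential families of lattice Gibbs fields with bounded finite-range interactions. The tolerance must be $o(n^{-1/2})$ and, unless the model is smooth, of larger order than $1/n$.

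- Theorem 1 concerns an MPLE combined with non-redundant additive statistics, when simulations use the observed boundary. At almost every parameter and in every ergodic phase, the ABC posterior is asymptotically normal and its credible intervals have the nominal coverage. ABC discards the linear combinations of local averages that have infinite asymptotic variance, and weights the others optimally.
- Theorem 2 concerns the MPLE alone, with arbitrary boundary conditions. It holds wherever the stationary phases share the same sandwich matrices. This includes the zero-field Ising ferromagnet, observed directly or through known symmetric noise, at every temperature and in every dimension.

The main observation is that the information *lost* by additive summaries is superadditive over blocks. This makes the lost part of the score asymptotically normal and independent of the summaries, even when these are not tight. We thus obtain a new case of preservation of local asymptotic normality under information loss, a problem studied by Le Cam and Yang (1988).

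Several tools are borrowed. Block approximation through convergence of variances is in the spirit of Newman (1980). Conditioning to obtain local smoothness goes back to Dobrushin and Tirozzi (1977). Small transformations are used as in Davydov et al. (1998), and adding noise to the summaries is the device of Fearnhead and Prangle (2012).

## 2. Main notations

**Model.** The spins $x_i$, $i\in\mathbb Z^d$, take values in a standard Borel space $E$ with a reference probability $\lambda$. Fix $r\ge1$ and call $i+[-r,r]^d$ the window of $i$. A *local* function $f$ is a measurable function of the spins in the window of $0$, and $f\circ\tau_i$ is its translate to $i$. For a finite set $D$, let $D^+$ be the set of sites whose windows meet $D$, and $D^-$ the set of sites whose windows lie in $D$. Let $\mathcal O_D$ be the $\sigma$-field of the spins outside $D$, and put
$$f_D=\sum_{i\in D^+}f\circ\tau_i .$$

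Given a bounded local function $g$ with values in $\mathbb R^q$, the model with parameter $t$ has conditional laws
$$\gamma^t_D(dx_D\mid x)\propto \exp\{t'g_D(x)\}\,\lambda^D(dx_D).$$
A *phase* at $t$ is a stationary law of the field with these conditional laws (Georgii, 2011). The observation domain is $\Lambda=\{1,\dots,L\}^d$, and $n=L^d\to\infty$. The parameter set $\Theta$ is bounded, open and convex. The prior density $\pi$ on $\Theta$ is bounded, and it is continuous and positive at the true parameter $\theta\in\Theta$. The letters $C,c$ denote positive constants.

The pressure $p(t)=\lim n^{-1}\log\int e^{t'g_\Lambda}d\lambda^\Lambda$ exists uniformly in the outside spins, does not depend on them, and is convex. We call $\theta$ *regular* if
$$p(\theta+u)+p(\theta-u)-2p(\theta)=O(|u|^2)\qquad(u\to0).$$
This is finiteness of the specific heat. Convex functions are twice differentiable almost everywhere (Alexandrov's theorem; Evans and Gariepy, 1992), so almost every $\theta$ is regular.

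**Estimator.** Let $\ell_t$ be a local function whose first three derivatives in $t$ are uniformly bounded on a neighborhood of $\bar\Theta$. Let $\hat\theta$ be a measurable maximizer of $\sum_{i\in\Lambda^-}\ell_t\circ\tau_i$ over $\bar\Theta$. Put $\psi_t=\nabla\ell_t$ and $U(t)=\sum_{i\in\Lambda^-}\psi_t\circ\tau_i$. We call $\hat\theta$ an MPLE if:

- **(E1)** $\psi_t$ has mean zero under $\gamma^t_{[-r,r]^d}(\cdot\mid x)$ for all $t\in\Theta$ and all $x$.
- **(E2)** Uniformly in $t\in\Theta$ and $x$, the event $\{-\dot U(s)\ge cn\,\mathrm{Id}\text{ for all }s\in\Theta\}$ has probability at least $1-Ce^{-cn}$ under $\gamma_\Lambda^t(\cdot\mid x)$.

For Besag's estimate, $\ell_t$ is the conditional log-density of $x_0$ (with $r$ enlarged if needed). It satisfies (E1) and (E2) whenever the model is identifiable, meaning that no $u'g_{\{0\}}$ with $u\ne0$ is almost everywhere free of $x_0$. Appendix A proves this, together with the uniform bound
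$$\gamma^t_\Lambda\big(\sqrt n|\hat\theta-t|>y\mid x\big)\le Ce^{-cy^2}.\tag{1}$$
The sandwich matrices of a phase $\mu$ at $\theta$ are
$$A=-\mu(\dot\psi_\theta),\qquad \Sigma=\sum_{|j|_\infty\le2r}\mu\big(\psi_\theta\,(\psi_\theta\circ\tau_j)'\big).$$
Both are positive definite, by (E2) and Section 3. The Godambe information is $G=A\Sigma^{-1}A$.

**Summaries.** We allow two kinds of supplementary statistics, and either may be absent.

- A bounded local function $w$ with values in $\mathbb R^{k-q}$ gives the vector $S=(\hat\theta,w_\Lambda/n)\in\mathbb R^k$, which is matched up to a tolerance.
- A local function $\zeta$ gives the statistic $Z=\zeta_\Lambda$, which is matched exactly. It takes values in any commutative standard Borel semigroup with measurable addition, for instance counts or curves. No moments are required.

Set
$$v=(\psi_\theta,w),\qquad Y=\big(\sqrt n(\hat\theta-\theta),\,w_\Lambda/\sqrt n\big),\qquad\mathcal T_D=\sigma(\mathcal O_D,\zeta_D).$$
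Let $\kappa$ denote the pair formed by the spins outside $\Lambda$ and $Z$, which generates $\mathcal T_\Lambda$. Non-redundancy and smoothness have the following meanings.

- **(N)** For some cube $B$, no nontrivial linear combination of the coordinates of $v_B$ is $\lambda^{\mathbb Z^d}$-almost surely $\mathcal T_B$-measurable.
- **(S)** $E$ is a smooth manifold. For some cube $B$, there is an open set $O$ of configurations of the spins within distance $2r$ of $B$ with the following properties. On $O$, the product reference measure has a positive $C^1$ density and $\zeta_B$ is constant. The functions $g_B$, $w_B$ and $(t,x)\mapsto(\psi_t)_B$ are $C^2$ there. The derivative of $v_B$ in $x_B$ has rank $k$ at some point of $O$.

Condition (N) is automatic for the MPLE alone. Condition (S) is needed only for tolerances of order $1/n$ or less. It follows from (N) if $\zeta$ is absent, $E$ is a connected manifold, $\lambda$ has a positive $C^1$ density, and $g,w,\psi$ are $C^2$. Both facts are proved in Appendix A.

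**Blocks.** Let $B_m=\{1,\dots,m\}^d$. A *packing* is a family of translates $B$ of $B_m$ whose sets $B^+$ are disjoint, lie in $\Lambda^-$ and cover all but $o(n)$ sites. Let $\mathcal C$ be generated by the spins outside the blocks, and let $\mathcal G$ be generated by $\mathcal C$ and all the $\zeta_B$. No window meets two blocks, which has three consequences.

- For every local $f$, the sum $f_\Lambda$ consists of $\sum_Bf_B$ and $\mathcal C$-measurable terms. In particular, $\mathcal T_\Lambda\subset\mathcal G$.
- Given $\mathcal C$, the configurations $x_B$ are independent, and each has its conditional law given $\mathcal O_B$.
- Given $\mathcal G$, they are independent, and each has its conditional law given $\mathcal T_B$.

For an ergodic phase $\mu$ we use a particular packing. Put $b=m+2r$ and cut $\Lambda^-$ into $b^d$ nearly equal slabs indexed by $j\in\{0,\dots,b-1\}^d$. In slab $j$, keep the translates of $B_m$ by $j+b\mathbb Z^d$ for which $B^+$ lies in the slab. If $F$ is bounded and $F^{B}$ is its translate to $B$, then
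$$n^{-1}\sum_BF^{B}\longrightarrow \mu(F)/|B_m^+|\quad\text{in }L^1(\mu).\tag{2}$$
Indeed, the mean ergodic theorem for $b\mathbb Z^d$ applies in each slab. The sum of the limits over $j$ is invariant under $\mathbb Z^d$, hence constant.

## 3. Likelihood of the summary statistics

In this section, expectations refer to an ergodic phase $\mu$ at $\theta$. For a bounded local function $f$, define
$$R_D(f)=f_D-\mathbb E(f_D\mid\mathcal T_D),\qquad Q_m(f)=\frac{\mathbb E\,R_{B_m}(f)R_{B_m}(f)'}{|B_m^+|}.$$
For any packing, the terms on the right of
$$R_\Lambda(f)=\sum_BR_B(f)+\big\{\mathbb E(f_\Lambda\mid\mathcal G)-\mathbb E(f_\Lambda\mid\mathcal T_\Lambda)\big\}\tag{3}$$
are orthogonal. Hence, for fixed $m$ and uniformly in $f$,
$$Q_L(f)\ge(1-o(1))\,Q_m(f)\qquad(L\to\infty).\tag{4}$$
For scalar $f$, it follows that $Q_m(f)\to Q(f):=\sup_mQ_m(f)\in[0,\infty]$. The functions with $Q(f)<\infty$ form a vector space on which $Q$ is a quadratic form. For vectors of such functions, $Q(f)$ and $Q(f,\tilde f)$ denote the associated matrices, and (3) gives
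$$n^{-1}\mathbb E\Big|R_\Lambda(f)-\sum_BR_B(f)\Big|^2\longrightarrow\operatorname{tr}\{Q(f)-Q_m(f)\}.\tag{5}$$

Write $Q^0$ for the form obtained when $\zeta$ is omitted, so that $Q\le Q^0$. By (E1), $\mathbb E(U(\theta)\mid\mathcal O_\Lambda)=0$, and translates of $\psi_\theta$ with disjoint windows are uncorrelated. Therefore $(\psi_\theta)_\Lambda-U(\theta)=o(\sqrt n)$ in $L^2$, and $Q^0(\psi_\theta)=\Sigma$. Since (N) holds for the MPLE alone, $\Sigma$ is positive definite. This argument uses only stationarity.

The normalized score of the full data is $\Delta=n^{-1/2}\{g_\Lambda-\mathbb E(g_\Lambda\mid\mathcal O_\Lambda)\}$. A *test sequence* is a sequence of $\mathcal T_\Lambda$-measurable random functions $\varphi_n$ on $\mathbb R^k$ whose suprema and Lipschitz constants are bounded by a fixed constant.

**Lemma 1** (Splitting of the score). *Suppose that $\theta$ is regular and that (N) holds. Then $I=Q^0(g)$ is finite, and a unique $q\times k$ matrix $M$ minimizes $\operatorname{tr}Q(g-Mv)$. Put*
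$$\Gamma=Q(g-Mv),\qquad J=I-\Gamma,\qquad\Delta^\perp=n^{-1/2}R_\Lambda(g-Mv).$$
*Then $G\le J\le I$. If $N_\Gamma\sim\mathcal N(0,\Gamma)$, then for every bounded Lipschitz $\chi$ and every test sequence,*
$$\mathbb E\{\chi(\Delta^\perp)\varphi_n(Y)\}-\mathbb E\chi(N_\Gamma)\,\mathbb E\varphi_n(Y)\longrightarrow0.\tag{6}$$

The lemma does not require $Y$ to be tight after centering. Combinations of $v$ with infinite variance are excluded by the minimization. The test functions may depend on $Z$ in an arbitrary measurable way.

*Proof. Step 1: finite information.* For a cube $B$, let
$$K_B(u)=\mathbb E\log\mathbb E\big[\exp\{u'g_B-\mathbb E(u'g_B\mid\mathcal O_B)\}\mid\mathcal O_B\big]\ge0 .$$
Take a packing by $N$ translates of $B$. Jensen's inequality and conditional independence give
$$\log\mathbb Ee^{u'g_\Lambda}\ge\mathbb E\log\mathbb E(e^{u'g_\Lambda}\mid\mathcal C)=u'\mathbb Eg_\Lambda+NK_B(u).$$
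The left side equals $n\{p(\theta+u)-p(\theta)\}+o(n)$, because $\mathbb E(e^{u'g_\Lambda}\mid\mathcal O_\Lambda)$ is a ratio of normalizing constants. Thus
$$K_B(u)\le|B^+|\{p(\theta+u)-p(\theta)-u'\mu(g)\}.$$
Add this inequality to the one for $-u$. By regularity, for $u$ in a fixed neighborhood of zero and all cubes $B$,
$$0\le K_B(u)\le C|B^+||u|^2.\tag{7}$$
Letting $u\to0$ bounds $Q_m^0(g)$ uniformly in $m$. So $I$ is finite.

*Step 2: convergence of block regressions.* The finite-dimensional marginals of $\mu$ are equivalent to those of $\lambda^{\mathbb Z^d}$. Hence (N) and (4) give $Q_m(v)\ge c\,\mathrm{Id}$ for large $m$. Let $M_m$ minimize $\operatorname{tr}Q_m(g-M_mv)$, and put $\Gamma_m=Q_m(g-M_mv)$. Then
$$Q_m(g-M_mv,\,v)=0\quad\text{and}\quad Q_m(M_mv)\le Q_m(g)\le I.$$
The matrices $M_m$ are therefore bounded. From now on, $m\to\infty$ along a subsequence on which they converge to some $M$.

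For fixed $l$ and any matrix $\tilde M$, (4) gives
$$\operatorname{tr}Q_l(g-Mv)=\lim_m\operatorname{tr}Q_l(g-M_mv)\le\liminf_m\operatorname{tr}\Gamma_m\le\limsup_m\operatorname{tr}\Gamma_m\le\operatorname{tr}Q(g-\tilde Mv).$$
Letting $l\to\infty$ shows that $M$ is a minimizer and that $\operatorname{tr}\Gamma_m\to\operatorname{tr}\Gamma$. So $Mv$ is the $Q$-orthogonal projection of $g$ on the finite-variance combinations of $v$, and $M$ is unique by (N). Since $Q_m(g-Mv)=\Gamma_m+Q_m((M-M_m)v)$, we also obtain
$$Q_m((M-M_m)v)\to0,\qquad\Gamma_m\to\Gamma.\tag{8}$$

Differentiating (E1) in $t$ gives $\mathbb E\{U(\theta)g_\Lambda'\}=|\Lambda^-|A$, so that $Q^0(\psi_\theta,g)=A$. Consequently
$$0\le\Gamma\le Q(g-A\Sigma^{-1}\psi_\theta)\le Q^0(g-A\Sigma^{-1}\psi_\theta)=I-G .$$

*Step 3: asymptotic independence.* Put $V=v_\Lambda/\sqrt n$ and $\tilde A=\operatorname{diag}(A,\mathrm{Id})$. By (1), Taylor's formula and the ergodic theorem,
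$$V=\tilde AY+o_P(1).\tag{9}$$
It is thus enough to prove (6) with $V$ in place of $Y$. Fix $m$ and set
$$\Delta_m^\perp=n^{-1/2}\sum_BR_B(g-M_mv),\qquad V_m=n^{-1/2}\sum_BR_B(v).$$
Given $\mathcal G$, the pair $(\Delta_m^\perp,V_m)$ is a sum of independent centered vectors of size $O(n^{-1/2})$. By (2), its conditional covariance tends in probability to $\operatorname{diag}(\Gamma_m,Q_m(v))$. By Lindeberg's theorem, its conditional law tends in probability, in bounded Lipschitz distance, to the corresponding product of normal laws.

The vector $V-V_m$ and the function $\varphi_n$ are $\mathcal G$-measurable. Translating $\varphi_n$ by $V-V_m$ changes neither its supremum nor its Lipschitz constant, however large this vector is. Hence (6) holds with $(\Delta_m^\perp,\Gamma_m,V)$ in place of $(\Delta^\perp,\Gamma,Y)$. Finally, (5) and (8) give
$$\lim_m\limsup_n\mathbb E|\Delta^\perp-\Delta^\perp_m|^2=0,$$
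and (6) follows. ∎

We have $\Delta-\Delta^\perp=b_n+MV$, where $b_n$ is $\mathcal T_\Lambda$-measurable. Define
$$\Delta^*(y)=b_n+M\tilde Ay,\qquad\mathcal L_h(y)=\exp\{h'\Delta^*(y)-h'Jh/2\}.$$
Let $\mathbb P_h$ be the law of the field whose outside spins come from $\mu$ and whose spins in $\Lambda$ are drawn from $\gamma_\Lambda^{\theta+h/\sqrt n}$.

**Lemma 2** (Weak form of the likelihood ratio). *Under the assumptions of Lemma 1, $\Delta^*(Y)$ converges in law to $\mathcal N(0,J)$. For all $h$ and $K$, and every test sequence vanishing where $|\Delta^*|>K$,*
$$\mathbb E_h\varphi_n(Y)-\mathbb E\{\mathcal L_h(Y)\varphi_n(Y)\}\longrightarrow0.\tag{10}$$

A CLT for the score would not suffice here, because a local change of parameter could move the field to another phase. Inequality (7) rules this out.

*Proof.* Step 3 above, with $v$ and $\zeta$ omitted, shows that $\mathbb E\{\chi(\Delta)\mid\mathcal O_\Lambda\}\to\mathbb E\chi(N_I)$ in $L^1$. By (9), $\Delta=\Delta^\perp+\Delta^*(Y)+o_P(1)$. Applying (6) with $\chi=e^{iu'\cdot}$ and $\varphi_n=e^{iu'\Delta^*}$ gives $\mathbb Ee^{iu'\Delta^*(Y)}\to e^{-u'Ju/2}$.

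By (7) with $B=\Lambda$ and $u=2h/\sqrt n$, the variables $\mathbb E(e^{2h'\Delta}\mid\mathcal O_\Lambda)$ are tight. Truncating $e^{h'\Delta}$ at level $a$ changes its conditional mean by at most $\mathbb E(e^{2h'\Delta}\mid\mathcal O_\Lambda)/a$. Hence $\mathbb E(e^{h'\Delta}\mid\mathcal O_\Lambda)\to e^{h'Ih/2}$ in probability, and
$$\frac{d\mathbb P_h}{d\mu}=\frac{e^{h'\Delta}}{\mathbb E(e^{h'\Delta}\mid\mathcal O_\Lambda)}=e^{h'\Delta^\perp-h'\Gamma h/2}\,\mathcal L_h(Y)\,e^{o_P(1)} .$$
These ratios have mean one and converge in law to a variable of mean one, so they are uniformly integrable. Since $\Delta^\perp$ is tight, we may insert a compactly supported Lipschitz cutoff of $\Delta^\perp$ in $\mathbb E_h\varphi_n(Y)$ at an arbitrarily small cost. Apply (6) to the test sequence $\mathcal L_h\varphi_n$, and let the cutoff increase to one. As $\mathbb Ee^{h'N_\Gamma-h'\Gamma h/2}=1$, we obtain (10). ∎

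## 4. Local behavior of an MPLE and supplementary statistics

Lemma 2 involves Lipschitz functions of $Y$, whereas ABC examines $Y$ at the vanishing scale $\sqrt n\epsilon$. The next lemma connects the two scales. Fix a norm on $\mathbb R^k$, and let $\xi$ be uniform on its unit ball and independent of the field.

**Lemma 3** (Change of resolution). *Let $0\le\delta_n\to0$. Assume either that (N) holds and $\sqrt n\delta_n\to\infty$, or that (S) holds. Fix $h$, and draw the field from $\gamma_\Lambda^{\theta+h/\sqrt n}(\cdot\mid x)$ with arbitrary, possibly random, outside spins $x$. Then*
$$\lim_{\sigma\to0}\limsup_n\,d_{TV}\big\{(\kappa,Y+\delta_n\xi),\,(\kappa,Y+\sigma\xi)\big\}=0 .$$

This lemma replaces the local limit theorems assumed in earlier work. It needs neither regularity of $\theta$ nor a limit law for $Y$.

We use the following result of Zaitsev (1987, Theorem 1.1), in the coupling form given by Strassen (1965). Consider a sum of independent centered vectors in $\mathbb R^k$, each of norm at most $a$. For every $y>0$, it can be coupled with a centered normal vector of the same covariance so that their distance exceeds $y$ with probability at most $Ce^{-cy/a}$. The constants depend only on $k$.

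*Proof.* It suffices to show that translating $Y$ by a vector of norm at most $\sigma$ changes the law of $(\kappa,Y+\delta_n\xi)$ by at most $C\sqrt\sigma+o(1)$ in total variation. Indeed, adding an independent copy of $\sigma\xi$ then has this cost, after which removing $\delta_n\xi$ costs $O(\delta_n/\sigma)$.

*First case.* Take a packing by the cube of (N). The matrix $\hat A=-\mathbb E(\dot U(\theta)\mid\mathcal G)/n$ is bounded, and conditional independence gives $\dot U(\theta)=-n\hat A+O_P(\sqrt n)$. By (E2), $\hat A\ge c\,\mathrm{Id}$ with probability tending to one. Taylor's formula and (1) give
$$0=U(\theta)-n\hat A(\hat\theta-\theta)+O_P(1).$$
Therefore
$$Y=Y_0+\operatorname{diag}(\hat A^{-1},\mathrm{Id})\;n^{-1/2}\sum_B\{v_B-\mathbb E(v_B\mid\mathcal G)\}+O_P(n^{-1/2}),$$
where $Y_0$ is $\mathcal G$-measurable.

Given $\mathcal G$, Zaitsev's theorem replaces the normalized sum by a normal vector, with an error $o_P(\delta_n)$. After adding $\delta_n\xi$, errors of this order cost $o(1)$ in total variation.

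The conditional covariance of $v_B$ is at least a constant times its conditional covariance under the reference measure. By (N) and fact (b) of Appendix A, the normal vector has covariance at least $c\,\mathrm{Id}$ with probability tending to one. Translating it costs at most $C\sigma$. Since $\kappa$ is $\mathcal G$-measurable, the claim follows.

*Second case.* Take a packing by the cube of (S). The rank condition provides $C^1$ vector fields $e_1,\dots,e_k$, compactly supported in $O$ and moving only $x_B$, such that the derivative of $v_B$ along $e_j$ is $\omega$ times the $j$th basis vector. Here $\omega\ge0$ is a smooth cutoff that is not identically zero. For $s\in\mathbb R^k$ with $|s|\le1$, let $\Phi_s$ apply in every block the time-one flow of $n^{-1/2}\sum_js_je_j$.

The map $\Phi_s$ preserves $\kappa$. Given $\mathcal C$, it multiplies the density of each block by $1+O(|s|/\sqrt n)$. By conditional independence, the total chi-square distance is $O(|s|^2)$. Thus $\Phi_s$ changes the law of the field $X$ by at most $C|s|$ in total variation.

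Let $\bar\omega$ be $n^{-1}$ times the sum of $\omega$ over the blocks. By Appendix A(b), $\bar\omega\ge c$ with probability tending to one. The map $\Phi_s$ changes $U$ and $\dot U$ by $O(\sqrt n)$. Hence (E2), (1) and the implicit function theorem give, uniformly in $|s|\le1$,
$$\partial_sY(\Phi_sX)=H+o_P(1),\qquad H=\bar\omega\operatorname{diag}\big((-\dot U(\theta)/n)^{-1},\mathrm{Id}\big).$$
Both $H$ and $H^{-1}$ are bounded with probability tending to one.

Now let $s$ be independent and uniform on the ball of radius $\sqrt\sigma$. By the change of variables formula, the conditional laws of $Y(\Phi_sX)$ and $Y(X)+Hs$ given $X$ differ by $o_P(1)$ in total variation. So $(\kappa,Y)$ is within $C\sqrt\sigma+o(1)$ of $(\kappa,Y+Hs)$. Translating the latter by a vector of norm at most $\sigma$ costs $C\sqrt\sigma+o(1)$. Adding $\delta_n\xi$ cannot increase these distances. ∎

## 5. Approximate posterior conditional on an MPLE and supplementary statistics

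Let $x$ be the observed configuration outside $\Lambda$. Only a frame of width $2r$ is used.

*ABC-rejection.* Repeat the following steps independently:

- Draw $t$ from $\pi$ and simulate the spins in $\Lambda$ from $\gamma^t_\Lambda(\cdot\mid x)$.
- Compute the summaries $(\tilde S,\tilde Z)$ of the simulated field.
- Keep $t$ if $\|\tilde S-S\|\le\epsilon$ and $\tilde Z=Z$.

Let $p_\epsilon(t\mid S,Z)$ be the density of the retained values. Exact matches of probability zero are understood as conditional distributions. In particular, $p_0$ is the exact posterior given $(S,Z)$. Write $\phi_{a,\Omega}$ for the normal density with mean $a$ and covariance $\Omega$. We call the tolerance *admissible* if $\sqrt n\epsilon_n\to0$ and either $n\epsilon_n\to\infty$ or (S) holds. Under (S), $\epsilon_n=0$ is admissible.

**Theorem 1** (Asymptotic normality of the ABC posterior without mixing). *Let $\theta$ be regular, and let the data come from an ergodic phase at $\theta$. Assume (E1), (E2) and (N), and let the tolerance be admissible. With $J$ and $\Delta^*$ as in Section 3, put $\theta_n^*=\theta+J^{-1}\Delta^*(Y)/\sqrt n$. Then*
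$$\int\big|p_{\epsilon_n}(t\mid S,Z)-\phi_{\theta_n^*,\,J^{-1}/n}(t)\big|\,dt\overset{P}{\longrightarrow}0,\qquad\sqrt n(\theta_n^*-\theta)\overset{d}{\longrightarrow}\mathcal N(0,J^{-1}),$$
*and $G\le J\le I$. If $\zeta$ is absent and $v^\circ$ is a basis of the linear combinations of $v$ on which $Q^0$ is finite, then*
$$J=Q^0(g,v^\circ)\,Q^0(v^\circ)^{-1}Q^0(v^\circ,g).\tag{11}$$
*If $w$ is also absent, then $J=G$ and $\theta_n^*$ can be replaced by $\hat\theta$.*

Equal-tailed credible intervals for linear functions of the parameter therefore have the nominal coverage in the limit. The coverage statement extends to all phases, since they are mixtures of ergodic phases (Georgii, 2011, Chapter 14). The null set of excluded parameters does not depend on the summaries. The inequality $J\ge G$ shows that supplementary statistics never widen the limiting posterior, whatever their own fluctuations.

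*Proof.* Put $\delta=\sqrt n\epsilon_n$ and $\pi_n(h)=\pi(\theta+h/\sqrt n)$. Let $\mathcal E_K$ be the set of $(\kappa,y)$ such that both $\Delta^*(y)$ and the first $q$ coordinates of $y$ have norm at most $K$. By (1) and Lemma 2, the observed $(\kappa,Y)$ lies in $\mathcal E_K$ with probability close to one when $K$ is large.

*Step 1: total variation form of (10).* Fix $h$ and $a,\eta>0$. Let $\varphi_n$ be any measurable functions of $(\kappa,y)$, bounded by one and supported in $\mathcal E_K$. We claim that
$$\mathbb E_h\varphi_n(Y+a\delta\xi)-\mathbb E(\mathcal L_h\varphi_n)(Y+\eta\delta\xi)\longrightarrow0.\tag{12}$$
The functions $\mathcal L_h\varphi_n$ are uniformly bounded. By Lemma 3, both noises can be replaced by $\sigma\xi$, at an asymptotic cost that vanishes with $\sigma$. Averaging $\varphi_n(y+\sigma\xi)$ over $\xi$ gives a test sequence to which (10) applies. Finally, $|\mathcal L_h(Y)-\mathcal L_h(Y+\sigma\xi)|\le C\sigma$ whenever $\varphi_n(Y+\sigma\xi)\ne0$. Letting $\sigma\to0$ proves (12).

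*Step 2: integration over $h$.* Suppose that $\delta>0$. Take densities with respect to the product of the observed law of $\kappa$ and Lebesgue measure. Let $F_a(h;\kappa,y)$ be $\pi_n(h)$ times the density of $(\kappa,Y+a\delta\xi)$ under $\mathbb P_h$. Let $f_\eta$ be the density of $(\kappa,Y+\eta\delta\xi)$ under $\mu$. Then
$$\int_{\mathbb R^q}\int_{\mathcal E_K}\big|F_a(h;\cdot)-\pi(\theta)\mathcal L_hf_\eta\big|\,dh\longrightarrow0.\tag{13}$$
Indeed, the inner integral tends to zero for each $h$, by (12). It is also bounded by $Ce^{-c|h|^2}$. For the first term this follows from (1). For the second, $\mathcal L_h\le e^{K|h|-h'Gh/2}$ on $\mathcal E_K$. Dominated convergence gives (13).

Put $Y_\eta=Y+\eta\delta\xi$, with $Y$ observed. Markov's inequality, followed by $K\to\infty$, yields
$$\int\left|\frac{F_a(h;\kappa,Y_\eta)}{f_\eta(\kappa,Y_\eta)}-\pi(\theta)\mathcal L_h(Y_\eta)\right|dh\overset{P}{\longrightarrow}0.\tag{14}$$

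*Step 3: removal of the noise.* The ABC posterior of $h$ is proportional to $F_1(h;\kappa,Y)$. For $\eta<1$, the ball of radius $\delta$ around $Y$ lies between the balls of radii $(1\pm\eta)\delta$ around $Y_\eta$. Hence, for every $h$,
$$(1-\eta)^kF_{1-\eta}(h;\kappa,Y_\eta)\le F_1(h;\kappa,Y)\le(1+\eta)^kF_{1+\eta}(h;\kappa,Y_\eta).$$
Apply (14) with $a=1\pm\eta$, and note that $\int\mathcal L_h(y)\,dh\ge c$ for all $y$. The posterior of $h$ is then within $C\eta+o_P(1)$, in $L^1$, of the density proportional to $\mathcal L_h(Y_\eta)$. This is the density of $\mathcal N(J^{-1}\Delta^*(Y_\eta),J^{-1})$. Since $\Delta^*(Y_\eta)-\Delta^*(Y)\to0$ and $\eta$ is arbitrary, the first assertion follows.

If $\delta=0$, take the densities in Step 2 with respect to a common dominating measure of the laws of $(\kappa,Y)$. Then (14) gives the assertion directly.

The limit law of $\theta_n^*$ comes from Lemma 2. If $\zeta$ is absent, then $J=Q^0(Mv)$, which is (11). If $w$ is also absent, then $M=A\Sigma^{-1}$, $J=G$ and
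$$\Delta^*(Y)=A\Sigma^{-1}U(\theta)/\sqrt n+o_P(1)=G\sqrt n(\hat\theta-\theta)+o_P(1).\qquad∎$$

When the MPLE is the only summary, regularity can be replaced by a condition on the phases. The boundary then need not be observed.

**Theorem 2** (Arbitrary boundary conditions and critical parameters). *Let $S=\hat\theta$ be the only summary. Assume (E1) and (E2), and let the tolerance be admissible. Let $\theta\in\Theta$ be any parameter at which all phases have the same matrices $A$ and $\Sigma$. Suppose that the data follow a mixture over $x$ of the laws $\gamma^\theta_\Lambda(\cdot\mid x)$, and that the simulations at $t$ follow a mixture of the laws $\gamma^t_\Lambda(\cdot\mid x)$. The mixing laws may differ, and may depend measurably on $n$ and $t$. Then*
$$\int\big|p_{\epsilon_n}(t\mid\hat\theta)-\phi_{\hat\theta,\,G^{-1}/n}(t)\big|\,dt\overset{P}{\longrightarrow}0,\qquad\sqrt n(\hat\theta-\theta)\overset{d}{\longrightarrow}\mathcal N(0,G^{-1}).$$

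For example, one may simulate on any box or torus that contains $\Lambda$ with a margin of width $2r$.

*Proof.* Appendix B shows that $Y$ converges in law to $\mathcal N(h,G^{-1})$ at parameter $\theta+h/\sqrt n$, for every sequence of boundary conditions. The same is then true for mixtures. Hence (10) holds with $\kappa$ omitted, $J=G$ and $\Delta^*(y)=Gy$. The bound (1) and Lemma 3 hold for arbitrary boundary conditions. All the laws of $Y$ are dominated by its law under $\lambda^\Lambda$. Steps 1–3 of the preceding proof therefore apply unchanged. ∎

## 6. Examples

**A summary with no root-$n$ CLT.** In the plane rotator, $E$ is the circle, $\lambda$ is uniform, and $g=\sum_{j=1}^d\cos(x_0-x_{\mathbf e_j})$, where the $\mathbf e_j$ are the unit vectors of $\mathbb Z^d$. Combine Besag's estimate with the mean resultant vector, that is, $w=(\cos x_0,\sin x_0)$.

Rotating all spins by a half-turn preserves $\psi_\theta$ and changes the sign of $w$. Condition (N) can thus be checked separately for $\psi_\theta$, where it is automatic, and for $w$, where it is clear. Condition (S) follows because the circle is connected. Theorem 1 therefore applies at almost every $\theta$, in every ergodic phase, for all $0\le\epsilon_n=o(n^{-1/2})$.

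For $d\ge3$ and all large $\theta$, there is an ergodic phase with $\mu(\cos x_0)>0$ (Fröhlich et al., 1976). An argument of Mermin (1967) shows that $Q^0(\sin x_0)=\infty$ in this phase. Let $a_i=a(i/L)$, where $a\ge0$ is smooth, nonzero and compactly supported in $(0,1)^d$. Put $\mathcal D=\sum_ia_i\partial_{x_i}$. Integration by parts gives
$$\mathbb E(\mathcal DF\mid\mathcal O_\Lambda)=-\theta\,\mathbb E(F\,\mathcal Dg_\Lambda\mid\mathcal O_\Lambda).$$
The choices $F=1$ and $F=\mathcal Dg_\Lambda$ show that $\mathcal Dg_\Lambda$ is conditionally centered and that
$$\theta\,\mathbb E(\mathcal Dg_\Lambda)^2\le\sum_{i\sim j}(a_i-a_j)^2=O(L^{d-2}).$$
For $F=(\sin x_0)_\Lambda$ we have $\mathbb E\mathcal DF\ge cL^d$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\operatorname{Var}(F\mid\mathcal O_\Lambda)\ge cn^{1+2/d}.$$

As in Step 3 of the proof of Lemma 1, $F/\sqrt n$ has a conditionally normal component of arbitrarily large variance. It is therefore not tight under any centering that depends only on the boundary. So the summaries have no root-$n$ CLT on a half-line of parameters. Yet the ABC posterior is asymptotically normal and calibrated at almost every point of this half-line.

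**A hidden field at every temperature.** Consider the nearest-neighbor Ising model with zero field and coupling $\theta>0$. In every dimension, its phases are mixtures of the plus and minus states, which are exchanged by a global spin flip (Bodineau, 2006; Raoufi, 2020). Besag's function $\psi_t$ is invariant under this flip. Theorem 2 thus applies at every $\theta>0$, including the critical value, when $n^{-1}\ll\epsilon_n\ll n^{-1/2}$.

Suppose now that only $y_i=x_i\eta_i$ is observed, where the $\eta_i$ are independent signs with known mean $a\in(0,1)$. Take $(x_i,y_i)$ as the spin and absorb the noise into $\lambda$. Write Besag's conditional log-probability as a multilinear polynomial in the $x_i$, and define $\ell_t$ by replacing each $x_i$ with $y_i/a$.

Given the hidden field, the mean of $\ell_t$ is Besag's function. This gives (E1). It also gives (E2), by Hoeffding's inequality applied conditionally on the hidden field, on a finite grid of parameters. The flip symmetry is preserved. Theorem 2 therefore holds for this hidden model at every $\theta>0$, for the same tolerances.

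## 7. Discussion

For bounded finite-range Gibbs fields, Theorems 1 and 2 establish the behavior conjectured by Soubeyrand and Haon-Lasportes (2015). Theorem 1 also shows that joint asymptotic normality of the summaries is unnecessary. For Besag's estimate at almost every parameter, its conditions on the model and the summaries involve only finitely many spins.

Some restrictions remain. With supplementary statistics, we need the observed boundary and a regular parameter. For the MPLE alone, we do not cover a non-regular parameter whose phases have different sandwich matrices, as may occur at a first-order transition. Tolerances of order $1/n$ or less are covered only under (S), so not for discrete spins. The results give no rate of convergence. They concern the target of ABC, and not the cost of simulating the field.

## Appendix A. Concentration and verification of the conditions

Let $f$ be a bounded function of the spins in a fixed cube $D$, and let $\mathcal I$ be a set of sites with $D+i\subset\Lambda$. Split $\mathcal I$ into a bounded number of classes, within which the cubes are more than $2r$ apart. Given the spins outside the cubes of one class, these cubes are independent, with densities bounded above and below with respect to $\lambda^D$. Hoeffding's inequality gives two facts under $\gamma^t_\Lambda(\cdot\mid x)$, uniformly in $t\in\Theta$ and $x$.

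- **(a)** If $f$ is centered under every $\gamma^t_D(\cdot\mid x)$, then $|\sum_{i\in\mathcal I}f\circ\tau_i|>y|\mathcal I|^{1/2}$ has probability at most $Ce^{-cy^2}$.
- **(b)** If $f$ takes nonnegative definite values, has positive definite mean under $\lambda^D$, and $|\mathcal I|\ge cn$, then $\sum_{i\in\mathcal I}f\circ\tau_i\ge c'n\,\mathrm{Id}$ except with probability $Ce^{-c'n}$.

*Proof of (1).* On the event in (E2), strong concavity gives $|\hat\theta-t|\le C|U(t)|/n$. Apply (a). The exceptional probability $Ce^{-cn}$ is absorbed because $\Theta$ is bounded.

*Besag's estimate.* Here $\psi_t=g_{\{0\}}-\gamma^t_{\{0\}}g_{\{0\}}$, which gives (E1). The matrix $-\dot\psi_t$ is the covariance of $g_{\{0\}}$ under $\gamma^t_{\{0\}}$. Uniformly on $\Theta$, it dominates a constant times the covariance obtained by drawing $x_0$ from $\lambda$. Identifiability and (b) give (E2).

*Condition (N) for the MPLE alone.* Suppose that it fails. For each $\Lambda$, there are then a unit vector $u$ and a boundary condition $x$ such that $u'(\psi_\theta)_\Lambda$ is $\lambda^\Lambda$-almost surely constant. So $u'U(\theta)$ is within $O(L^{d-1})$ of the same constant under all the laws $\gamma^t_\Lambda(\cdot\mid x)$. By (E1) and (E2), its mean is zero at $t=\theta$ and at least $csn$ at $t=\theta+su$, for small fixed $s>0$ and large $n$. This is a contradiction.

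*From (N) to (S).* Under the connectedness and smoothness assumptions of Section 2, (N) implies that no nontrivial combination of $v_B$ has an identically zero derivative in $x_B$. The ranges of the derivative of $v_B$ at finitely many configurations therefore span $\mathbb R^k$. Placing these configurations far apart in a larger cube gives rank $k$.

## Appendix B. Weak convergence under arbitrary boundary conditions

Let $t_n\to\theta$, and work under $\gamma_\Lambda^{t_n}(\cdot\mid x^{(n)})$ with arbitrary $x^{(n)}$.

*Law of large numbers.* Let $f$ be a bounded function of finitely many spins that has the same mean in all phases at $\theta$. We show that its spatial average tends to this mean in probability.

Otherwise, along a subsequence, the average deviates by at least $c$ in a fixed direction on an event of probability at least $c$. Condition on this event and average the law over translations by the sites of $\Lambda$. Apart from a vanishing boundary contribution, each finite-dimensional marginal has a bounded density. By weak-* compactness, a subsequence converges on all bounded functions of finitely many spins to a stationary law $\nu$.

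For any such function $\tilde f$ and any finite $D$, fact (a) shows that the spatial average of $\tilde f-\gamma_D^{t_n}\tilde f$ tends to zero in $L^1$. This remains true after the conditioning. Hence $\nu(\tilde f)=\nu(\gamma^\theta_D\tilde f)$, so $\nu$ is a phase at $\theta$. Its mean of $f$ is different from the common one, which is a contradiction.

*Central limit theorem.* Under the assumptions of Theorem 2, it follows that $-\dot U(t_n)/n\to A$ in probability. Take a packing by cubes of side $m$ and set $U_B=\sum_{i\in B^-}\psi_{t_n}\circ\tau_i$. By (a),
$$\mathbb E\Big|U(t_n)-\sum_BU_B\Big|^2\le Cn/m+o(n).$$

Given $\mathcal C$, the $U_B$ are independent, bounded and centered. By (E1), $\operatorname{Cov}(U_B\mid\mathcal C)=\mathbb E(W_B\mid\mathcal C)$, where $W_B$ is the sum of $(\psi_{t_n}\circ\tau_i)(\psi_{t_n}\circ\tau_j)'$ over $i,j\in B^-$ with $|i-j|_\infty\le2r$. Conditional independence and the law of large numbers above give
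$$n^{-1}\sum_B\operatorname{Cov}(U_B\mid\mathcal C)=n^{-1}\sum_BW_B+o_P(1)=\Sigma+O(1/m)+o_P(1).$$
Apply Lindeberg's theorem conditionally and let $m\to\infty$. This shows that $U(t_n)/\sqrt n$ converges in law to $\mathcal N(0,\Sigma)$. By (1) and Taylor's formula, $\sqrt n(\hat\theta-t_n)$ converges in law to $\mathcal N(0,G^{-1})$.
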